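# Cut Weights and Probabilistic-Circuit Approximation of Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes (DPPs) and probabilistic circuits are two of the main families of distributions with tractable inference. Some DPPs are known to have no small exact representation by a circuit with nonnegative weights. That result leaves open whether circuits can *approximate* DPPs, which is all that learning requires. We settle this question for monotone circuits and for structured circuits with arbitrary weights. These classes include sum-product networks, hidden Markov models and tree-shaped Born machines.

For a marginal kernel $K$ on $n$ items, give the pair $i,j$ the weight $K_{ij}^4/(K_{ii}K_{jj})$. Let $F_b$ be the least weight that must be cut to split the items into blocks of size at most $b$. We prove that every such circuit of size $s$ has Kullback–Leibler error at least $F_b/10800-(3n/b)\log s$. The bound holds for every kernel, and a corresponding bound holds in total variation. Conversely, a circuit of size $O(n2^b)$ has small error per item whenever $F_b/n$ is small.

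It follows that polynomial-size circuits approximate a family of DPPs to arbitrary per-item accuracy exactly when its weight graphs can be cut cheaply into blocks of logarithmic size. For an explicit sparse, well-conditioned kernel, every circuit of size $2^{cn}$ is at total variation distance $1-2^{-\Omega(n)}$. The proof combines a pointwise ceiling on circuit likelihoods with a new inequality: the pairwise weights across a cut add up to a lower bound on the dependence between its two sides.

## 1 Introduction

A DPP with marginal kernel $K\in\mathbb R^{n\times n}$, $0\preceq K\preceq I$, is a random set $S\subseteq[n]$ with
$$\Pr[T\subseteq S]=\det K_T .$$
Its marginals and conditionals can be computed by linear algebra [13, 18]. A probabilistic circuit obtains the same operations from a network of sums and products. Zhang, Holtzen and Van den Broeck [24] asked whether circuits subsume DPPs. They proved negative answers for several circuit classes, one of them based on the spanning-tree lower bound of Martens and Medabalimi [19].

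These results concern exact representation, or a limit in which the error vanishes at fixed circuit size. They do not exclude a small circuit within total variation distance $0.01$ of the DPP. The spanning-tree argument also relies on configurations of probability zero, whereas a kernel with spectrum inside $(0,1)$ makes every configuration possible. Two questions remain:

1. Does every DPP have a polynomial-size circuit approximation?
2. If not, which property of the kernel decides the matter?

Our argument has a parallel in Xu's analysis of determinantal MAP rounding [23]. There a determinant is compared pointwise with a projection-DPP probability. The resulting loss is an entropy, governed by the position of an eigenspace relative to the coordinate axes.

Our comparison concerns the likelihood of a circuit. The mode of a projection DPP gives a pointwise ceiling on that likelihood in terms of a product distribution. The remaining loss is the dependence across a cut. We estimate it from the coordinates of $K$, using the rank-one update that drives the sequential projection-DPP sampler.

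The estimate that carries the paper is the following. For every kernel, every cut $[n]=A\sqcup B$, and all distributions $\mu$ on $\{0,1\}^A$ and $\nu$ on $\{0,1\}^B$,
$$\sum_x\sqrt{P_K(x)\,\mu(x_A)\,\nu(x_B)}\;\le\;\exp\Big(-\frac1{10800}\sum_{i\in A,\ j\in B}\frac{K_{ij}^4}{K_{ii}K_{jj}}\Big).\tag{1}$$
It needs no assumption on rank, sparsity or conditioning.

**Contributions.**

1. **A cut inequality for all DPPs.** We prove (1). For well-conditioned kernels, the same sum determines the mutual information across the cut up to constant factors.
2. **A lower bound for approximate circuits.** One inequality covers monotone circuits and signed structured circuits at every size. It extends to sums of squared circuits.
3. **A characterization.** A family of DPPs can be approximated per item by polynomial-size circuits if and only if it can be approximated by independent blocks of logarithmic size.
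4. **Explicit separations.** Constant total variation error requires size $2^{\Theta(n)}$ for an expander kernel. For uniform spanning trees of the complete graph on $m$ vertices, the monotone size required is $2^{\Theta(m)}$.

**Scope.** The lower bounds are unconditional and hold however the circuit is found. We do not resolve the case of circuits that are both unstructured and signed. For those we prove only that the size or the amount of cancellation must be large. Constants are not optimized.

## 2 Reader's Guide and Notation

Section 4 contains everything needed about circuits, and Section 5 everything needed about DPPs. Section 6 proves the lower bound and Section 7 its converse. Section 8 evaluates the bounds on specific kernels.

### Kernels and marginals

Kernels are real symmetric and $n\ge2$. We identify $S$ with its indicator vector $X\in\{0,1\}^n$ and write $P_K$ for its law. The marginal $X_A$ is a DPP with kernel $K_A$, the principal submatrix on $A$. Logarithms are natural, $h$ is the binary entropy, and $\|\cdot\|$ is the Euclidean or operator norm.

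### Three measures of error

Define the Hellinger affinity and the Rényi divergence of order $1/2$ by
$$\rho(P,Q)=\sum_x\sqrt{P(x)Q(x)},\qquad D(P,Q)=-2\log\rho(P,Q).$$
A lower bound on $D$ controls the other usual errors:

| Error | Relation to $D$ |
|---|---|
| Excess log-loss $\mathrm{KL}(P\Vert Q)$ | at least $D(P,Q)$ |
| Reverse divergence $\mathrm{KL}(Q\Vert P)$ | at least $D(P,Q)$ |
| Total variation distance | at least $1-e^{-D(P,Q)/2}$ |

The first two rows follow from Jensen's inequality, and the third from $\min(u,v)\le\sqrt{uv}$. We also use data processing: applying the same random map to $P$ and $Q$ cannot decrease $\rho$.

## 3 Related Work

**Exact representations.** The closest results are [19] and [24]. Monotone lower bounds for spanning trees go back to Jerrum and Snir [12]. Chattopadhyay et al. [5] strengthened them to strongly exponential bounds on expanders, and to bounds for small coefficientwise perturbations of the complete polynomial. These results do not concern statistical distance from the DPP. Generating circuits [25] represent DPPs exactly, but do so by dropping the syntactic restrictions studied here; see also [1].

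**Approximate and squared circuits.** Approximation lower bounds for deterministic circuits, with other target functions, appear in [7, 15]. Exact separations among monotone, squared and tensor-network models appear in [9, 17]. Li et al. [16] prove that *constructing* a tractable KL approximation of a general target is NP-hard. Our targets are themselves tractable, and we show that small approximating circuits do not exist.

**Borrowed techniques.** Lemma 2 is a form of classical depth reduction [22], and two-part versions underlie [19, 20]. Lemma 3 uses the maximum-volume argument behind Auerbach bases and barycentric spanners [2]. Minimizing a Rényi divergence over product distributions was studied in [14]. Revealing random coordinates is the coordinate localization scheme described in [6]. The new ingredients are the two-sided estimate of dependence by fourth powers of the kernel and the potential function that proves its lower half.

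## 4 Problem, Circuits, and Cut Profile

**Definition 1 (Circuits).** A *circuit* is a directed acyclic graph with one output and three kinds of nodes.

- A leaf computes a function of one binary variable.
- A sum node computes a weighted sum of children that all have the same scope.
- A product node multiplies two children with disjoint scopes.

The *scope* of a node is the set of variables below it. These are the usual smooth and decomposable circuits.

A circuit is *monotone* if its weights and leaves are nonnegative. It is *structured* if there is a binary tree on the variables such that every product node splits its scope as some tree node does. Structured circuits may have real or complex weights and leaves.

A circuit is *admissible* if it is monotone or structured and its output is a probability distribution. We write $s$ for the number of product nodes, which is a lower bound on the size.

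**Definition 2 (Cut profile).** For $i\ne j$ put
$$J_{ij}=\frac{K_{ij}^4}{K_{ii}K_{jj}},$$
with $J_{ij}=0$ if the denominator vanishes. Write $J(A,B)=\sum_{i\in A,j\in B}J_{ij}$. For real $b\ge1$, let $F_b(K)$ be the minimum total weight of the pairs lying in different blocks, taken over all partitions of $[n]$ into blocks of size at most $b$.

**Proposition 1 (Spectral floor).** Let $\lambda_2$ be the second-smallest eigenvalue of the Laplacian with edge weights $J_{ij}$. Then $F_b(K)\ge\lambda_2(n-b)/2$.

*Proof.* The Rayleigh quotient of the centered indicator of a block $B$ gives $J(B,B^c)\ge\lambda_2|B|(n-|B|)/n$. Use $n-|B|\ge n-b$ and sum over the blocks. Each cut pair is counted twice. ∎

### 4.1 A circuit is a short sum of block products

**Lemma 2 (Block decomposition).** Let $1\le b\le n$. A circuit on $n$ variables with $s$ product nodes is a sum of at most $s^{3n/b}$ terms. Each term is a product of functions on the blocks of a partition whose blocks have size at most $b$. For a monotone circuit all factors are nonnegative. For a structured circuit all terms use the same partition.

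The proof is in Appendix A.1.

### 4.2 A pointwise ceiling for signed models

The terms of a signed circuit can be negative, so Lemma 2 does not express it as a mixture. The following lemma supplies an inequality in place of a mixture.

**Lemma 3 (Rank times a product distribution).** Let $Q(x,y)$ be a probability distribution that has rank $r$ as a matrix. There are distributions $\mu,\nu$ such that
$$Q(x,y)\le r\,\mu(x)\,\nu(y)\qquad\text{for all }x,y.\tag{2}$$

*Proof.* Let $\nu$ be the marginal of $y$, and discard values with $\nu(y)=0$. The matrix with rows $Q(\cdot\mid y)$ has rank $r$. Write it as $UW$, where $U$ has $r$ orthonormal columns. Choose a mode $T$ of the projection DPP $p_U(T)=\det(U_T)^2$, $|T|=r$. Here $U_T$ consists of the rows indexed by $T$.

For $y\notin T$, Cramer's rule expresses row $y$ of $U$ in the rows of $T$, with coefficients satisfying
$$c_t(y)^2=\frac{p_U(T\setminus\{t\}\cup\{y\})}{p_U(T)}\le1 .$$
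The same coefficients express $Q(\cdot\mid y)$ in the nonnegative rows $Q(\cdot\mid t)$. Hence $Q(x\mid y)\le\sum_{t\in T}Q(x\mid t)$. This also holds for $y\in T$. Take $\mu=r^{-1}\sum_{t\in T}Q(\cdot\mid t)$. ∎

## 5 The Conditional Kernel

We use two standard closure properties of DPPs, verified in Appendix A.2.

**Noise.** Independently keep each coordinate with probability $\alpha$, and otherwise replace it by a Bernoulli$(q)$ bit. The result is a DPP with kernel
$$\alpha K+(1-\alpha)qI.\tag{3}$$

**Conditioning.** Given the values on a set $R$, the other coordinates form a DPP. Denote its kernel by $C$, padded with zero rows and columns on $R$. Revealing one more coordinate $i$ sets row and column $i$ to zero and updates the other entries by
$$C_{lj}\ \longmapsto\ C_{lj}-\eta\,C_{li}C_{ij},\qquad \eta=\frac1{C_{ii}-1+X_i}.\tag{4}$$
If $0<C_{ii}<1$, then
$$\mathbb E\eta=0,\qquad\mathbb E\eta^2=\frac1{v_i},\qquad v_i:=C_{ii}(1-C_{ii}).\tag{5}$$

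**Lemma 4 (Conditioning preserves bounds).**

1. If $aI\preceq K\preceq a'I$, every conditional kernel satisfies the same bounds on the unrevealed coordinates.
2. If $K\preceq I/2$, every conditional kernel satisfies $C_{jj}\le2K_{jj}$.

*Proof.* When $X_i=1$, the update takes a Schur complement of $C$. When $X_i=0$, it takes a Schur complement of $I-C$. Schur complements of a positive semidefinite matrix preserve lower and upper spectral bounds, which proves the first claim.

For the second claim, recall that $P_K(S)\propto\det L_S$ with $L=K(I-K)^{-1}\preceq2K$ [13]. Since $\det L_{S\cup\{j\}}\le L_{jj}\det L_S$ for $j\notin S$, the probability of including $j$ given all other coordinates is at most $L_{jj}$. Averaging over the unrevealed coordinates gives $C_{jj}\le L_{jj}\le2K_{jj}$. ∎

**Lemma 5 (Different diagonals separate two DPPs).** For kernels $K,K'$ on the same items,
$$\rho(P_K,P_{K'})\le\exp\Big(-\frac12\sum_j\big(\sqrt{K_{jj}}-\sqrt{K'_{jj}}\big)^2\Big).$$

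*Proof.* For positive $z_j$, expanding in principal minors gives
$$\mathbb E_{P_K}\prod_jz_j^{X_j}=\det\!\big(I+K^{1/2}\operatorname{diag}(z-1)K^{1/2}\big)\le\exp\sum_j(z_j-1)K_{jj}.$$
The inequality holds because the matrix is positive semidefinite and each eigenvalue satisfies $\lambda\le e^{\lambda-1}$. By Cauchy–Schwarz,
$$\rho(P_K,P_{K'})^2\le\exp\sum_j\big[(z_j-1)K_{jj}+(z_j^{-1}-1)K'_{jj}\big].$$
Take the infimum over each $z_j$. ∎

## 6 Main Results: Dependence Across a Cut and Circuit Size

**Theorem 1 (Pairwise weights add up).** For every kernel $K$ and every cut $[n]=A\sqcup B$,
$$\rho(P_K,\,P_{K_A}\otimes P_{K_B})\le e^{-J(A,B)/3600}.\tag{6}$$
Moreover, all distributions $\mu,\nu$ on the two sides satisfy
$$\rho(P_K,\,\mu\otimes\nu)\le e^{-J(A,B)/10800}.\tag{7}$$

*Proof.* We reveal part of $X_A$ and show that the conditional marginals on $B$ move substantially, outside an event of exponentially small probability.

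**Step 1. Thin the process.** Apply (3) with $\alpha=1/2$ and $q=0$ to both distributions in (6). This replaces $K$ by $K/2$, divides $J(A,B)$ by four, and cannot decrease $\rho$. It therefore suffices to prove the bound $e^{-J/900}$ when $K\preceq I/2$, where $J=J(A,B)$. Discard items with $K_{ii}=0$, and write $p_i=K_{ii}$.

**Step 2. Reveal coordinates at random times.** Give each $i\in A$ an independent exponential clock of rate one, and reveal $X_i$ when it rings. The revealed set $R$ and its values form a finite Markov chain. Its generator is
$$\mathcal Lf=\sum_{i\in A\setminus R}\mathbb E\,\Delta_if,$$
where $\Delta_if$ is the change in $f$ caused by revealing $i$. By Lemma 4, the conditional kernel always satisfies $0\preceq C\preceq I/2$ and $C_{jj}\le2p_j$. Define
$$u_j=\frac{C_{jj}-p_j}{p_j}\in[-1,1],\qquad Z=\sum_{j\in B}p_ju_j^2 .$$

Stop at time $\tau=1/8$. The state of the chain has the same law under both distributions in (6). Given that state, $X_B$ has kernel $C_B$ under the first distribution and $K_B$ under the second. Also,
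$$(\sqrt{C_{jj}}-\sqrt{p_j})^2\ge \frac{p_ju_j^2}{(1+\sqrt2)^2}\ge\frac{p_ju_j^2}6 .$$
Data processing and Lemma 5 give
$$\rho(P_K,P_{K_A}\otimes P_{K_B})\le\mathbb E\,e^{-Z_\tau/12}.\tag{8}$$

**Step 3. Bound the increments of $Z$.** A zero diagonal entry of $C$ forces a zero row, and revealing that item leaves $C$ unchanged. Sums over $i$ in Steps 3–5 may therefore be restricted to $i\in A\setminus R$ with $C_{ii}>0$. Put $c_i=Ce_i$. From $C\preceq I/2$ we have
$$\|c_i\|^2\le C_{ii}/2,\qquad|\eta|\le1/C_{ii},\qquad1/v_i\le2/C_{ii}.\tag{9}$$
By (4),
$$\Delta_iZ=-2\eta a_i+\eta^2w_i,\qquad a_i=\sum_{j\in B}u_jC_{ij}^2,\qquad w_i=\sum_{j\in B}\frac{C_{ij}^4}{p_j}.$$
Using (9) and $C_{ij}^2\le C_{ii}C_{jj}\le2C_{ii}p_j$, we obtain
$$|\eta a_i|\le\tfrac12,\qquad0\le\eta^2w_i\le1.\tag{10}$$
Cauchy–Schwarz gives $a_i^2\le\|c_i\|^2\sum_{j\in B}u_j^2C_{ij}^2$. Consequently
$$\sum_i\mathbb E(\eta a_i)^2\le\sum_{j\in B}u_j^2\sum_iC_{ij}^2\le\sum_{j\in B}u_j^2\,\frac{C_{jj}}2\le Z.\tag{11}$$
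By (5), the drift of $Z$ is $V:=\mathcal LZ=\sum_iw_i/v_i\ge0$.

**Step 4. Bound the drift below by a linear statistic.** Let $M_{ij}=K_{ij}^3/(p_ip_j)$ for $(i,j)\in A\times B$, and $M_{ij}=0$ otherwise. Define
$$G=\sum_{i\in A,\,j\in B}M_{ij}C_{ij}.$$
Initially $G=J$. We have $v_i\le2p_i$, and convexity gives $C_{ij}^4\ge4K_{ij}^3C_{ij}-3K_{ij}^4$ for all pairs, including those in zero rows. Therefore
$$V\ge\frac12\sum_{i\in A,\,j\in B}\frac{C_{ij}^4}{p_ip_j}\ge2G-\frac32J.\tag{12}$$

The matrix $\Gamma_{ij}=K_{ij}^2/(p_ip_j)$ is positive semidefinite with unit diagonal. The Schur product theorem gives $0\preceq\Gamma\circ K\preceq I/2$, where $\circ$ is the entrywise product. Since $M$ is a block of $\Gamma\circ K$ and $\Gamma_{ij}\le1$,
$$\|M\|\le\tfrac12,\qquad\|M\|_F^2\le J.$$
The update (4), together with the removal of row $i$, gives
$$\Delta_iG=-\eta q_i-g_i,\qquad q_i=\sum_{l\ne i}(c_i)_l(Mc_i)_l,\qquad g_i=(Mc_i)_i .$$
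Here $|q_i|\le\|c_i\|\|Mc_i\|$, $|g_i|\le\|Mc_i\|$ and $\sum_ig_i=G$. Using (5) and (9),
$$\mathcal LG=-G,\qquad|\Delta_iG|\le\tfrac12,\qquad\sum_i\mathbb E(\Delta_iG)^2\le2\|MC\|_F^2\le\frac J2.\tag{13}$$

**Step 5. Combine the statistics in one potential.** For $0\le t\le\tau$ set
$$\theta(t)=\frac1{12(1+\tau-t)},\qquad\beta(t)=\int_t^\tau e^{t-t'}\theta(t')\,dt',\qquad\Phi=e^{-\theta Z-\beta G}.$$
Then $\theta'=12\theta^2$, $\beta'=\beta-\theta$, $2/27\le\theta\le1/12$ and $0\le\beta\le1/96$.

By (10) and (13), the increment $y_i=\theta\Delta_iZ+\beta\Delta_iG$ satisfies $|y_i|\le1$. Thus $e^{-y_i}-1\le-y_i+y_i^2$. Since $(\eta^2w_i)^2\le\eta^2w_i$,
$$y_i^2\le12\theta^2(\eta a_i)^2+3\theta^2\eta^2w_i+3\beta^2(\Delta_iG)^2 .$$
Summing expectations and applying (11) and (13) yields
$$\frac{\mathcal L\Phi}\Phi\le-\theta V+\beta G+12\theta^2Z+3\theta^2V+\frac32\beta^2J .$$
By (12),
$$(-\theta+3\theta^2)V\le-\frac\theta2V\le-\theta G+\frac34\theta J .$$
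The time derivative of $\Phi$ contributes $-\theta'Z-\beta'G$, which cancels every term containing $Z$ or $G$. Hence
$$\frac d{dt}\mathbb E\Phi\le\Big(\frac34\theta+\frac32\beta^2\Big)J\,\mathbb E\Phi .$$

At time zero $\Phi=e^{-\beta(0)J}$, and at time $\tau$ it equals $e^{-Z_\tau/12}$. Also $\beta(0)\ge\frac78\int_0^\tau\theta$ and $\int_0^\tau\theta\ge1/108$. Integration gives
$$\log\mathbb E\,e^{-Z_\tau/12}\le-\Big(\frac1{864}-\frac1{49152}\Big)J\le-\frac J{900}.$$
Together with (8) and Step 1, this proves (6).

**Step 6. Allow an arbitrary product distribution.** Write $P=P_K$, with marginals $P_A,P_B$. On the support of $P$,
$$\sqrt{P\mu\nu}=\big(\sqrt{PP_AP_B}\big)^{1/3}\Big(\frac{P\mu}{P_A}\Big)^{1/6}\Big(\frac{P\nu}{P_B}\Big)^{1/6}(\mu\nu)^{1/3}.$$
Each of the last three expressions in parentheses has total sum at most one. Hölder's inequality gives $\rho(P,\mu\otimes\nu)\le\rho(P,P_A\otimes P_B)^{1/3}$, which proves (7). ∎

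### 6.1 A worked two-item example

Let $K=\begin{pmatrix}p&\kappa\\\kappa&q\end{pmatrix}$ with $0<p,q<1$. The four probabilities are as follows.

| $x$ | Product of marginals | $P_K(x)$ minus that product |
|---|---|---|
| $11$ | $pq$ | $-\kappa^2$ |
| $10$ | $p(1-q)$ | $+\kappa^2$ |
| $01$ | $(1-p)q$ | $+\kappa^2$ |
| $00$ | $(1-p)(1-q)$ | $-\kappa^2$ |

Mutual information is bounded by the corresponding $\chi^2$ divergence, so
$$I(X_1;X_2)\le\frac{\kappa^4}{p(1-p)q(1-q)}.\tag{14}$$
This explains the fourth power. A kernel entry is squared once to give a covariance, and again to give a divergence.

### 6.2 From the cut inequality to circuit size

**Theorem 2 (Size against accuracy).** Let $K$ be any kernel, and let $Q$ be computed by an admissible circuit with $s$ product nodes. For every $1\le b\le n$,
$$\boxed{\ D(P_K,Q)\ \ge\ \frac{F_b(K)}{10800}-\frac{3n}b\log s\ }\tag{15}$$

*Proof.* Write $F=F_b(K)$ and assume $F>0$, since otherwise there is nothing to prove.

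**Step 1. Choose cuts.** Take any partition into blocks of size at most $b$ and assign each block to a side by a fair coin. The expected cut weight is at least $F/2$. So some cut has weight at least $F/2$ and splits no block. Every term in Lemma 2 has rank at most one across such a cut for its own partition.

**Step 2. Bound a mixture of low-rank distributions.** Suppose $Q=\sum_t\omega_tQ_t$ is a mixture of distributions, where $Q_t$ has rank $r_t$ across some cut of weight at least $F/2$. Lemma 3 and (7) give $\rho(P_K,Q_t)\le\sqrt{r_t}\,e^{-F/21600}$. Subadditivity of the square root and Cauchy–Schwarz then give
$$\rho(P_K,Q)\le\sum_t\sqrt{\omega_tr_t}\,e^{-F/21600}\le\Big(\sum_tr_t\Big)^{1/2}e^{-F/21600}.\tag{16}$$

**Step 3. Apply the decomposition.** A monotone circuit is a mixture of at most $s^{3n/b}$ distributions of rank one. A structured circuit is a single distribution of rank at most $s^{3n/b}$, because all its terms share one partition. Complex factors do not matter here, since a real matrix has the same rank over $\mathbb R$ and $\mathbb C$. In both cases (16) gives (15). ∎

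**Corollary 1 (Squares and cancellation).**

1. Suppose $Q\propto\sum_l|f_l|^2$, where the $f_l$ are structured circuits with $s$ product nodes in total. Their trees may differ. Then (15) holds with $2\log s$ in place of $\log s$.
2. Suppose $Q$ is computed by any circuit as in Definition 1. Replace its weights and leaves by their absolute values, and let $\Lambda$ be the total mass of the resulting function. Then (15) holds after subtracting $\log\Lambda$ from the right side.

*Proof.* If $f_l$ has $s_l$ product nodes, then $|f_l|^2$ has rank at most $s_l^{6n/b}$ across the cut chosen for $f_l$. Apply (16) and $\sum_ls_l^{6n/b}\le s^{6n/b}$.

For the second claim, $Q\le\Lambda Q'$ pointwise, where $Q'$ is the normalized monotone circuit. Thus $\rho(P_K,Q)\le\sqrt\Lambda\,\rho(P_K,Q')$. ∎

## 7 The Block Approximation

The converse uses a simple construction. Choose a partition $\pi$, tabulate the marginal of each block, and multiply the tables:
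$$Q_\pi=\bigotimes_{B\in\pi}P_{K_B}.$$
If the blocks have size at most $b$, this is a monotone structured circuit with at most $n2^b$ product nodes and $O(n2^b)$ edges.

**Theorem 3 (Cheap cuts lose little information).** For every $0<\varepsilon\le1/2$ there is a constant $C_\varepsilon$ such that, for every kernel $K$ and partition $\pi$,
$$\mathrm{KL}(P_K\Vert Q_\pi)\le C_\varepsilon\sum_{\substack{i<j\\\text{in different blocks}}}K_{ij}^4\;+\;n\,h(\varepsilon).\tag{17}$$
The last term can be omitted if $\varepsilon I\preceq K\preceq(1-\varepsilon)I$.

*Proof.* In Steps 1–4, assume $\varepsilon I\preceq K\preceq(1-\varepsilon)I$. We first treat two blocks $A,B$.

**Step 1. View the process as a partial observation.** Put $\gamma=\varepsilon/2$ and $K'=(K-\gamma I)/(1-\varepsilon)$. Then $\gamma I\preceq K'\preceq(1-\gamma)I$. By (3), $X$ is obtained from $X'\sim P_{K'}$ by keeping each coordinate with probability $1-\varepsilon$ and otherwise using a fair bit.

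Give every item an independent exponential clock of rate one. Let $R(u,v)$ contain the items of $A$ that ring by time $u$ and the items of $B$ that ring by time $v$. Put $\varphi(u,v)=\mathbb E_R\,H(X'_{R(u,v)})$, where the entropy is taken with $R$ fixed, and let $\tau=\log(1/\varepsilon)$. Data processing gives
$$I(X_A;X_B)\le\varphi(\tau,0)+\varphi(0,\tau)-\varphi(\tau,\tau)=-\int_0^\tau\!\!\int_0^\tau\partial_u\partial_v\varphi\,du\,dv .$$

**Step 2. Reduce to conditional pairs.** Differentiating the law of the clocks gives
$$-\partial_u\partial_v\varphi=\mathbb E_R\sum_{i\in A\setminus R,\ j\in B\setminus R}I(X'_i;X'_j\mid X'_R).$$
Let $C$ be the conditional kernel of $X'$, and put $Y=\sum_{i\in A,j\in B}C_{ij}^4$. Lemma 4 gives $v_i\ge\gamma/2$ for unrevealed $i$. By (14), the last display is at most $4\gamma^{-2}\mathbb EY$.

**Step 3. Control the growth of $Y$.** Reveal $l\in A\setminus R$. Removing row $l$ can only decrease $Y$. For other entries use (4), $\mathbb E\eta=0$, $|\eta|\le1/\gamma$, and the elementary inequality
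$$(a-z)^4\le a^4-4a^3z+8a^2z^2+3z^4 .$$
The expected increase of $C_{ij}^4$ is at most
$$8\gamma^{-2}C_{ij}^2C_{il}^2C_{lj}^2+3\gamma^{-4}C_{il}^4C_{lj}^4 .$$
Every row of $C$ has squared norm at most one. Therefore
$$\sum_{i,l\in A,\ j\in B}C_{il}^2C_{ij}^2C_{lj}^2\le\frac12\sum_{i,l\in A,\ j\in B}C_{il}^2(C_{ij}^4+C_{lj}^4)\le Y,$$
and likewise $\sum_{i,l\in A,\,j\in B}C_{il}^4C_{lj}^4\le Y$. Revealing items of $A$ thus gives $Y$ a drift of at most $11\gamma^{-4}Y$. The same holds for $B$.

Run the clocks of $A$ for time $u$ and then those of $B$ for time $v$. Initially $Y\le16\sum_{A\times B}K_{ij}^4$, so Grönwall's inequality and Steps 1–2 give
$$I(X_A;X_B)\le C_\varepsilon\sum_{i\in A,\,j\in B}K_{ij}^4,\qquad C_\varepsilon=64\gamma^{-2}\tau^2e^{22\tau/\gamma^4}.\tag{18}$$

**Step 4. Add the blocks one at a time.** For $\pi=(B_1,\dots,B_m)$, the chain rule gives
$$\mathrm{KL}(P_K\Vert Q_\pi)=\sum_lH(X_{B_l})-H(X)=\sum_{l\ge2}I(X_{B_l};X_{B_1\cup\dots\cup B_{l-1}}).$$
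Principal submatrices inherit the spectral bounds. Apply (18) to each summand. Every pair in different blocks is counted once.

**Step 5. Remove the spectral assumption.** Flip each bit independently with probability $\varepsilon$. The new kernel $(1-2\varepsilon)K+\varepsilon I$ satisfies the assumption, and its off-diagonal entries are no larger in absolute value. The flips cannot decrease any block entropy. They increase the joint entropy by at most $nh(\varepsilon)$. This proves (17). ∎

Since $K_{ij}^4\le J_{ij}$, inequalities (6) and (18) show that kernels with spectrum in $[\varepsilon,1-\varepsilon]$ satisfy
$$\frac{J(A,B)}{1800}\le I(X_A;X_B)\le C_\varepsilon J(A,B).$$
The cut weight in Theorem 1 therefore has the correct order for every such kernel and every cut.

**Corollary 2 (Characterization).** Let $\mathcal K$ be any family of kernels, and let $n$ denote the number of items of $K\in\mathcal K$. The following statements are equivalent.

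1. For every $\delta>0$ there is a constant $a$ such that each $K\in\mathcal K$ has an admissible circuit with $s\le n^a$ and $D(P_K,Q)\le\delta n$.
2. For every $\delta>0$ there is a constant $a\ge2$ such that $F_{a\log n}(K)\le\delta n$ for each $K\in\mathcal K$.
3. For every $\delta>0$ there is a constant $a$ such that each $K\in\mathcal K$ has a partition $\pi$ into blocks of size at most $a\log n$ with $\mathrm{KL}(P_K\Vert Q_\pi)\le\delta n$.

*Proof.* Assume (1) and take $b=\max(2,a/\delta)\log n$. If $b\ge n$, then $F_b=0$. Otherwise Theorem 2 gives $F_b\le43200\,\delta n$. Since $\delta$ is arbitrary, (2) follows.

Assume (2). Choose $\varepsilon$ with $h(\varepsilon)\le\delta/2$, and then choose $a$ with $F_{a\log n}\le\delta n/(2C_\varepsilon)$. Theorem 3 gives (3).

Finally, the circuit for $Q_\pi$ in (3) has at most $n2^{a\log n}$ product nodes, and $D\le\mathrm{KL}$. This gives (1). ∎

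The equivalence is unchanged if (1) uses KL error, or if it also allows the sums of squares in Corollary 1.

## 8 Examples

### 8.1 A sparse kernel with full support

Let $W$ be the adjacency matrix of a 3-regular graph whose Laplacian has second eigenvalue at least a fixed $\lambda_0>0$. Explicit infinite families exist [10]. Set
$$K=\frac12I+\frac1{12}W .$$
The spectrum lies in $[1/4,3/4]$, and each edge has weight $J_{ij}=1/5184$. Proposition 1 gives $F_{n/2}\ge\lambda_0n/20736$. By Theorem 2,
$$D(P_K,Q)\ge cn-6\log s$$
for a constant $c>0$ depending only on $\lambda_0$.

Every admissible circuit with $s\le e^{cn/12}$ therefore has KL error at least $cn/2$ in both directions. Its total variation error is at least $1-e^{-cn/4}$. A full table has size $O(n2^n)$, so the exponent has the optimal order.

### 8.2 Uniform spanning trees

The uniform spanning tree of the complete graph on $m\ge4$ vertices is a projection DPP on its $n=\binom m2$ edges [4]. Its kernel has $K_{ee}=2/m$, has $|K_{ef}|=1/m$ for adjacent edges, and is zero elsewhere. Adjacent edges thus have weight $1/(4m^2)$.

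The line graph of the complete graph has Laplacian gap $m$. Proposition 1 gives $F_{n/2}\ge(m-1)/32$, and so
$$D(P_K,Q)\ge\frac{m-1}{345600}-6\log s .$$
The exponential bound of [19] therefore persists at every fixed total variation error below one. It also holds for signed structured circuits. Appendix A.3 gives an exact monotone circuit with $s\le m^33^m$.

### 8.3 Spatial kernels

Take the items to be the grid $\{1,\dots,N\}^d$, with fixed $d\ge2$ and $n=N^d$. Suppose $|K_{ij}|\ge\kappa>0$ for all neighbors. This includes Gaussian marginal kernels with fixed bandwidth and amplitude.

A set $B$ of at most $n/2$ grid points has at least $|B|^{1-1/d}$ boundary edges [3]. Hence $F_b\ge\kappa^4nb^{-1/d}/2$ for $b\le n/2$. With $c=\kappa^4/21600$, Theorem 2 becomes
$$D(P_K,Q)\ge cn\,b^{-1/d}-\frac{3n}b\log s .$$

Taking $b=n/2$ shows that any fixed total variation error below one requires $\log s=\Omega(n^{1-1/d})$. Taking $b=(6\log s/c)^{d/(d-1)}$, whenever this lies in $[1,n/2]$, gives
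$$\mathrm{KL}(P_K\Vert Q)=\Omega\Big(\frac n{(\log s)^{1/(d-1)}}\Big).$$
On a planar grid, polynomial-size circuits therefore lose $\Omega(n/\log n)$ nats.

### 8.4 Why diffuse eigenspaces are not the hard case

Suppose all off-diagonal entries have absolute value at most $\kappa$. Since $K^2\preceq K$, we have $\sum_{j\ne i}K_{ij}^2\le1/4$, and so $\sum_{i<j}K_{ij}^4\le\kappa^2n/8$. As $\kappa\to0$, Theorem 3 shows that independent bits achieve vanishing error per item.

Diffuse eigenspaces can make the rounding certificate of [23] loose, but they are easy for circuits in this sense. Coordinate-aligned eigenspaces are easy as well. The obstruction consists of substantial pairwise weights arranged in a graph that cannot be cut cheaply.

## 9 Discussion and Limitations

**Unrestricted signed circuits.** Corollary 1 forces an unstructured signed circuit for the kernel of Section 8.1 to have $s^6\Lambda\ge e^{\Omega(n)}$ at constant total variation error. A superpolynomial bound independent of $\Lambda$ would give such a bound for syntactically multilinear arithmetic circuits. We do not obtain one, and the corresponding question of [24] remains open.

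**The characterization is per item.** Corollary 2 concerns errors of the form $\delta n$. At constant total error, Theorem 2 still gives a necessary condition. We do not claim that this condition is sufficient, because a circuit can carry information across small cuts that a block product discards.

**The constants are large.** The separations are asymptotic. The constant $C_\varepsilon$ grows very quickly as $\varepsilon$ decreases, and we have not determined its correct order.

## 10 Conclusion

Approximation does not remove the gap between DPPs and monotone or structured probabilistic circuits. The weights $K_{ij}^4/(K_{ii}K_{jj})$ measure dependence that every such circuit must either store or lose. At fixed per-item accuracy, the DPP families within reach of polynomial-size circuits are exactly those already within reach of independent logarithmic-size blocks.

## Appendix A: Additional Proof Details

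### A.1 Proof of the block decomposition

**One split.** Consider a circuit on $m\ge2$ variables. Call a node *heavy* if its scope has more than $2m/3$ variables. The output is heavy and no leaf is. All children of a heavy sum node are heavy, and a product node has at most one heavy child.

Call a heavy product node *terminal* if neither child is heavy. For a terminal node $t$, let $f_t$ be the child with larger scope $A_t$, breaking ties by the least variable index. Both $A_t$ and its complement have size between $m/3$ and $2m/3$.

Induction upward through the heavy nodes expresses the output as
$$\sum_{t\text{ terminal}}f_t(x_{A_t})\,g_t(x_{A_t^c}).$$
A circuit for $g_t$ is obtained as follows. Among the heavy nodes keep only $t$ and its ancestors, deleting sum edges to the others. Then replace $t$ by its other child. Each retained ancestor loses exactly $A_t$ from its scope, while its non-heavy inputs are unchanged. Thus $f_t$ and $g_t$ are circuits with at most $s$ product nodes each. They are monotone if the original circuit is.

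In the structured case, the heavy nodes of the variable tree form a path. Every terminal node corresponds to the last node of that path, so all $A_t$ coincide. The circuits $f_t$ follow the subtree on $A_t$, and the circuits $g_t$ follow the tree with that subtree removed. These trees depend only on the original tree.

**Recursion.** Split each factor again until its scope has size at most $b$. We claim that a scope of size $m\ge b/3$ produces at most $s^{3m/b-1}$ terms. This is clear for $m\le b$. If $m>b$, both parts have size greater than $b/3$, and induction gives at most
$$s\cdot s^{3m_1/b-1}\cdot s^{3m_2/b-1}=s^{3m/b-1}$$
terms, where $m_1+m_2=m$. In the structured case the final partition is determined by the tree. ∎

### A.2 Noise and conditioning

After the noise operation, the probability that all coordinates of $T$ equal one is
$$\sum_{T'\subseteq T}\alpha^{|T'|}\big((1-\alpha)q\big)^{|T\setminus T'|}\det K_{T'}=\det\big(\alpha K+(1-\alpha)qI\big)_T .$$
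This proves (3).

For $i\notin T$ and $x\in\{0,1\}$, linearity of the determinant in one diagonal entry gives
$$\Pr[X_i=x,\ T\subseteq S]=(-1)^{1-x}\det\big(C-(1-x)e_ie_i^\top\big)_{T\cup\{i\}}.$$
Taking the Schur complement at $i$ and dividing by $\Pr[X_i=x]$ proves (4). Repeated updates compute the Schur complement of the block on $R$ after subtracting $\operatorname{diag}(1-x_R)$ from that block. The resulting kernel therefore does not depend on the order in which the coordinates were revealed.

### A.3 An exact circuit for spanning trees

For a vertex set $W$, let $f_W$ indicate that the selected edges inside $W$ form a spanning tree. For singletons put $f_W=1$ and omit this factor from products.

If $|W|\ge2$, let $r=\min W$ and $u=\max W$. Deleting the first edge $rv$ on the tree path from $r$ to $u$ gives the unique decomposition
$$f_W=\sum_{\substack{W=W_1\sqcup W_2\\r\in W_1,\ u\in W_2}}\ \sum_{v\in W_2}f_{W_1}f_{W_2}\,x_{rv}\prod_{\substack{e\text{ between }W_1,W_2\\e\ne rv}}(1-x_e).$$
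The factors in each term have disjoint scopes, whose union is the set of edges inside $W$. Over all $W$ there are at most $m3^m$ terms, each using at most $m^2$ product nodes. Dividing the output by $m^{m-2}$ normalizes it.
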